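# Which Learned Representations Generalize When They Are Compressed?

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation with small entropy guarantees generalization if it is fixed in advance. If it is learned, a single bit can memorize the training set. We ask which families of encoders keep the guarantee, and at what price. For deterministic families and Gibbs families there are exactly four possibilities. The number of samples needed to come within $\epsilon$ of the best $h$-bit representation is polynomial in $1/\epsilon$, or $2^{h/(2\epsilon)}$, or $2^{h/\epsilon}$, or infinite, where the middle two values hold up to polynomial factors. The second value is the cost of a fixed encoder with infinitely many outputs. Thus learning the encoder leaves this cost unchanged, squares it, or makes it infinite. The last case occurs only if the family contains the one-bit memorizer on arbitrarily large sets. We also find the worst-case generalization gap, with its leading constant. In the second case it is governed by the minimum of the training and population information, and in the third case by their sum. Vector quantizers, softmax layers, and activation patterns of ReLU networks of unbounded width and depth all belong to the third case.

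**Keywords:** Learned Representation; Sample Complexity; Information Bottleneck; Partial Concept Classes.

## 1. Introduction

Every generalization guarantee rests on a restriction of the learning problem. Vapnik–Chervonenkis (VC) theory restricts the hypotheses. The Information Bottleneck (IB) of Tishby et al. (1999) restricts the information $I(X;T)$ that a representation $T$ keeps about the input $X$. An *encoder* produces $T$, and a *decoder* predicts the label from it.

Hafez-Kolahi et al. (2019) showed that a fixed representation of entropy $h$ gives a generalization gap below $\epsilon$ after about $2^{6h/\epsilon}/\epsilon^2$ samples, and that exponential growth in $h/\epsilon$ is unavoidable. They also showed that the guarantee can fail for learned encoders. In their Example 6.1, an unrestricted encoder writes the label of each training point into one bit.

Later work responded by changing the quantity in the bound. Kawaguchi et al. (2023) added the information that the encoder carries about the training set. Sefidgaran et al. (2023) used a joint description length of the training and test representations.

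We keep the original quantity and examine the counterexample instead. **Is the one-bit memorizer the only obstruction? If a family of encoders excludes it, how many more samples do learned features need than fixed ones?**

Ordinary VC theory does not settle this. For example, the cells of a vector quantizer in the plane form a class of infinite VC dimension. Nevertheless, we show that the entropy of a trained quantizer controls its generalization, whatever the codebook size and the training algorithm.

Section 2 summarizes the results and Section 3 gives the definitions. Upper bounds are proved in Section 4. Section 5 proves matching lower bounds and the classification. Section 6 applies it to common feature extractors and compares it with earlier bounds. Section 7 discusses its limits.

## 2. Summary of Contributions

A deterministic encoder partitions the inputs into cells. Three parameters of a family matter: the largest number of cells $K$, the VC dimension $d_1$ of the cells, and the largest size $d_2$ of a set that the family can split into two cells in every possible way. Let $h$ and $\hat h$ bound the information under the population and training distributions, and let $N$ be the sample size.

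| Type | Condition | Worst-case gap | Minimax excess risk | Samples for excess risk $\epsilon$ |
|---|---|---|---|---|
| I | $d_1<\infty,\ K<\infty$ | $O(N^{-1/2})$ | $O(N^{-1/2})$ | $O(\epsilon^{-2})$ |
| II | $d_1<\infty,\ K=\infty$ | $\sim\min(h,\hat h)/\log N$ | $\sim h/(2\log N)$ | $\approx 2^{h/(2\epsilon)}$ |
| III | $d_1=\infty,\ d_2<\infty$ | $\sim(h+\hat h)/\log N$ | $\sim h/\log N$ | $\approx 2^{h/\epsilon}$ |
| IV | $d_2=\infty$ | $1$ | $\ge c(h)>0$ | infinite for $\epsilon<c(h)$ |

*Table 1. The four types of encoder families.*

1. **An information bound for learned encoders.** If $d_2<\infty$, then $I(X;T)$ controls the gap uniformly over all encoders in the family and all decoders (Theorem 4). The encoders may be stochastic. The bound involves no alphabet size and no smallest probability.

2. **A complete classification.** Every deterministic or Gibbs family obeys one row of Table 1 (Theorem 10). No intermediate rate or constant occurs. The squaring between types II and III affects every learning algorithm.

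3. **Which information must be small.** In type II, either the training or the population information suffices. In type III, both together suffice, while each alone allows a gap arbitrarily close to one (Lemma 8).

## 3. Definitions

The input space $\mathcal X$ is countable and labels are binary. The training set $S$ consists of $N\ge3$ i.i.d. samples from $\rho$, with empirical distribution $\hat\rho$. The symbol $\log$ denotes the base-two logarithm, $H_b$ is the binary entropy, and $C$ denotes absolute constants.

An encoder $\phi$ is a channel from $\mathcal X$ to a standard Borel space, given by densities $\phi(t|x)$ with respect to a $\sigma$-finite measure $\nu$. For discrete outputs, $\nu$ is counting measure. A decoder is any measurable $\{0,1\}$-valued function $g$ of the output $T$. Write
$$R(\phi,g)=\Pr(g(T)\ne Y),\qquad I(\phi)=I(X;T).$$
The same quantities under $\hat\rho$ are $R_S(\phi,g)$ and $I_S(\phi)$. In particular, $R_S$ averages over the encoder's noise. For a deterministic encoder, $I$ and $I_S$ are the entropies of $T$. Throughout, $\Phi$ is a nonempty family of encoders.

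**Definition 1 (Cell dimensions).** Let $\Phi$ be deterministic.

- $K$ is the supremum of the number of cells of its members.
- $d_1$ is the VC dimension of the collection of all their cells, together with $\emptyset$.
- $d_2$ is the supremum of the sizes of finite sets $U$ such that, for every $E\subseteq U$, some member partitions $U$ exactly into $E$ and $U\setminus E$. An empty part is ignored.

Clearly $d_2\le d_1$. The condition $d_2=\infty$ says that $\Phi$ contains the one-bit memorizer on arbitrarily large sets. This parameter is a form of the two-value shattering studied by Natarajan (1989) and Füredi and Sali (2012).

**Definition 2 (Hardening).** A *score* of $\phi$ is a function $x\mapsto c\,\phi(t|x)$ with $c>0$. Take a countable list of scores of $\phi$ such that each $x\in\mathcal X$ has a unique largest score, and this score is positive. Grouping inputs by their winning score gives a partition, called a *hardening* of $\phi$. The parameters $K,d_1,d_2$ of a general family are those of its hardenings.

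The only hardening of a deterministic encoder is its own partition, so the two definitions agree.

A nonempty set $\mathcal D$ of real functions on $\mathcal X$ generates a *Gibbs family*. It consists of all encoders with finitely many outputs of the form
$$\phi(t|x)\propto\exp\big(b_t-\beta\Delta_t(x)\big),\qquad \Delta_t\in\mathcal D,\quad b_t\in\mathbb R,\quad\beta>0.$$
This is the form taken by solutions of rate-distortion and IB problems.

**Definition 3 (Gap and excess risk).** For $h,\hat h>0$, let
$$\mathrm{Gap}_N(h,\hat h)=\sup_\rho\ \mathbb E\sup_{\phi\in\Phi,\,g}\big\{|R(\phi,g)-R_S(\phi,g)|:\ I(\phi)\le h,\ I_S(\phi)\le\hat h\big\},$$
$$\mathrm{Exc}_N(h)=\inf_{\mathcal A}\ \sup_{\rho,\,\phi\in\Phi,\,g}\big\{\mathbb E R(\mathcal A(S))-R(\phi,g):\ I(\phi)\le h\big\}.$$
An empty supremum is zero. The algorithm $\mathcal A$ may output any randomized classifier.

## 4. Sample Complexity Bounds

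We first outline the proof. As in Hafez-Kolahi et al. (2019), improbable cells are discarded. The remaining cells now depend on the sample and may have infinite VC dimension. We therefore count only the ways of separating cells labelled 0 from cells labelled 1. With $a$ cells of the first kind and $b$ of the second, the cost is about $ab$. We then discard the two kinds at different, randomly chosen thresholds, which keeps this product small.

A *partial classifier* is a map $p:\mathcal X\to\{0,1,*\}$. A binary function *extends* $p$ if it agrees with $p$ wherever $p\neq *$. The class $\mathcal P_{a,b}$ is obtained by taking any hardening of a member of $\Phi$, assigning 0 to at most $a$ cells, 1 to at most $b$ other cells, and $*$ to the rest.

**Lemma 1 (Counting).** *Let $U\subseteq\mathcal X$ have at most $n$ points, and put $m=(a+1)(b+1)$.*

1. *If $d_1<\infty$, then $\mathcal P_{a,b}$ has at most $(n+1)^{md_1}$ restrictions to $U$.*
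2. *If $d_2<\infty$, there is a set $\mathcal F_U$ of at most $2^{md_2\log^2(n+1)}$ binary functions on $U$ that contains an extension of each such restriction.*

*Proof.* By the Sauer–Shelah lemma, the cells have at most $(n+1)^{d_1}$ traces on $U$. Since $a+b\le m$, part 1 follows.

For part 2, we first treat $\mathcal P_{1,1}$, using the halving argument of Alon et al. (2021). For $P\subseteq\mathcal P_{1,1}$, let $\mathrm{sh}(P)$ count the subsets of $U$ on which $P$ realizes all binary patterns. By the definition of $d_2$, a nonempty $P$ has $1\le\mathrm{sh}(P)\le(n+1)^{d_2}$. For $x\in U$, let $P_{x,c}=\{p\in P:p(x)=c\}$. Then
$$\mathrm{sh}(P)\ge\mathrm{sh}(P_{x,0})+\mathrm{sh}(P_{x,1}).$$
Indeed, a set shattered by either subclass omits $x$. If both shatter it, then $P$ also shatters its union with $\{x\}$.

To extend $p$, start with $P=\mathcal P_{1,1}$ and scan $U$ in a fixed order. At $x$, let $c$ maximize $\mathrm{sh}(P_{x,c})$, with ties going to 0. If $p(x)=1-c$, write $1-c$ and replace $P$ by $P_{x,1-c}$. Otherwise write $c$. Each replacement retains $p$ and at least halves $\mathrm{sh}(P)$, so there are at most $d_2\log(n+1)$ replacements. Their positions determine the output. Hence there are at most $2^{d_2\log^2(n+1)}$ outputs.

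Now let $p$ equal 0 on cells $A_1,\dots,A_a$ and 1 on cells $B_1,\dots,B_b$, some possibly empty. Let $f_{il}$ be the extension just constructed for the pair $(A_i,B_l)$. The function $\bigvee_l\bigwedge_i f_{il}$ equals 1 on every $B_l\cap U$ and 0 on every $A_i\cap U$. It is specified by $ab\le m$ pairwise extensions. ∎

The last step is the one Alon and Smorodinsky (2025) use to separate unions of convex sets.

The next lemma explains why a minimum appears in one bound and a sum in the other. Put
$$\Psi_1(u,v)=\min(u,v),\qquad \Psi_2(u,v)=u+v.$$

**Lemma 2 (Error decomposition).** *Let $j\in\{1,2\}$ and $d_j<\infty$. With probability at least $1-\delta$, for all $a,b\ge0$, all $p\in\mathcal P_{a,b}$ and all extensions $f$ of $p$,*
$$|R(f)-R_S(f)|\le\Psi_j\big(\rho(p=*),\hat\rho(p=*)\big)+\eta,$$
*where*
$$\eta=C\sqrt{\frac{(a+1)(b+1)(d_j+1)\log^2N+\log(1/\delta)}{N}}.$$

*Proof.* Let $R^-(p)=\rho(p(X)=1-Y)$ and $R^+(p)=\rho(p(X)\ne Y)$, and define $R_S^\pm$ in the same way using $\hat\rho$. Then
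$$R(f)\in[R^-(p),R^+(p)],\qquad R_S(f)\in[R_S^-(p),R_S^+(p)].$$
These intervals have lengths $\rho(p=*)$ and $\hat\rho(p=*)$. For $j=1$, it suffices to show that their corresponding endpoints differ by at most $\eta$. For $j=2$, it suffices to show that the distance between the intervals is at most $\eta$.

Fix $a,b$. Let $S'$ be an independent copy of $S$, and let $U$ be the set of inputs in the two samples. For $j=2$,
$$\begin{aligned}\mathbb E\sup_p\big(R^-(p)-R_S^+(p)\big)&\le\mathbb E\sup_p\big(R_{S'}^-(p)-R_S^+(p)\big)\\&\le\mathbb E\max_{f'\in\mathcal F_U}\big(R_{S'}(f')-R_S(f')\big)\le\mathbb E\sqrt{\frac{2\ln|\mathcal F_U|}{N}}.\end{aligned}$$
The last step uses random swaps of corresponding points of $S$ and $S'$, which leave $U$ unchanged, followed by Massart's finite-class lemma. The same argument bounds the mean of $\sup_p(R_S^--R^+)$.

For $j=1$, apply this symmetrization to the four suprema of $\pm(R^--R_S^-)$ and $\pm(R^+-R_S^+)$, using the restrictions counted in part 1 of Lemma 1.

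By McDiarmid's inequality, each supremum exceeds its mean by more than $\sqrt{\ln(1/\delta')/(2N)}$ with probability at most $\delta'$. Take $\delta'=\delta\,2^{-(a+b+4)}$ and sum over $a,b$ and the at most four suprema. ∎

It remains to approximate an encoder and decoder by partial classifiers with few cells. We use the Poisson functional representation of Li and El Gamal (2018), with a truncation that depends on the decoded label.

**Lemma 3 (Asymmetric truncation).** *Fix $\phi\in\Phi$, a decoder $g$ and $k>1$. Let $\mu_1,\mu_2$ be input distributions, under which $I(X;T)$ equals $I_1,I_2$. There are random integers $a,b$, a random $p\in\mathcal P_{a,b}$ and a random extension $f$ of $p$ such that:*

1. *$f$ is constant on the cells of a hardening, and $\Pr(f(x)=1)=\Pr(g(T)=1\mid X=x)$ for all $x$;*
2. *$\mathbb E\,\mu_i(p=*)\le I_i/\log k+1/N$ for $i=1,2$;*
3. *$\mathbb E\,(a+1)(b+1)\le84\,k\ln^2N$.*

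*Proof.* Let $\mu_0$ have full support on $\mathcal X$. Let $q_i$ be the output density under $\mu_i$, and put $q=q_0+q_1+q_2$. Every $\phi(\cdot|x)$ vanishes where $q$ does. Elsewhere set $w_x(t)=\phi(t|x)/q(t)$.

Draw a Poisson process of points $(t,u)$, $u>0$, with intensity $q(t)\,d\nu(t)\,du$. Give each point the score $x\mapsto w_x(t)/u$. For fixed $x$, the map $(t,u)\mapsto(t,z)$ with $z=u/w_x(t)$, applied where $w_x>0$, produces a Poisson process with intensity $\phi(t|x)\,d\nu(t)\,dz$. Its point $(T_x,Z_x)$ with smallest $z$ is almost surely unique, with $T_x\sim\phi(\cdot|x)$ and $Z_x\sim\mathrm{Exp}(1)$. Since $\mathcal X$ is countable, the scores almost surely define a hardening. Setting $f(x)=g(T_x)$ gives part 1.

Let $\lambda=\ln N\ge1$, and draw an independent uniform $\theta\in[0,1]$. Keep a point $(t,u)$ if
$$g(t)=0\text{ and }u\le e\lambda k^{\theta},\qquad\text{or}\qquad g(t)=1\text{ and }u\le e\lambda k^{1-\theta}.$$
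Let $a,b$ count the kept points of the two kinds. Put $p(x)=f(x)$ if the winner at $x$ is kept, and $p(x)=*$ otherwise.

Given $\theta$, the counts $a,b$ are independent Poisson variables with means at most $3e\lambda k^\theta$ and $3e\lambda k^{1-\theta}$. Therefore $\mathbb E(a+1)(b+1)\le(3e+1)^2\lambda^2k$, which gives part 3.

Both $\theta$ and $1-\theta$ are uniform. Hence, given the process, a point $(t,u)$ is discarded with probability at most $\log^+(u/(e\lambda))/\log k$, whatever its label. The winner at $x$ has $u=Z_xw_x(T_x)$, and $\Pr(Z_x>\lambda)=1/N$. Thus
$$\Pr(p(x)=*)\le\frac1N+\frac{\mathbb E\log^+(w_x(T_x)/e)}{\log k}.$$
Average over $x\sim\mu_i$. We have $w_x(t)\le v:=\phi(t|x)/q_i(t)$, where $v$ is the density of the joint law of $(X,T)$ relative to the product of its marginals. Since $v\log(v/e)+\log e\ge0$ for all $v\ge0$,
$$\mathbb E_{\rm joint}\log^+\frac ve=\mathbb E_{\rm product}\Big[v\log^+\frac ve\Big]\le\mathbb E_{\rm product}\Big[v\log\frac ve+\log e\Big]=I_i.$$
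This gives part 2. ∎

**Theorem 4 (Generalization of learned encoders).** *Let $\Phi$ be any family with $d_j<\infty$, where $j\in\{1,2\}$. For every $\rho$, with probability at least $1-\delta$, simultaneously for all $\phi\in\Phi$, all decoders $g$ and all $k>1$,*
$$|R(\phi,g)-R_S(\phi,g)|\le\frac{\Psi_j\big(I(\phi),I_S(\phi)\big)}{\log k}+C\sqrt{\frac{k(d_j+1)\log^4N+\log(1/\delta)}{N}}.$$

*Proof.* Fix a sample for which Lemma 2 holds. Apply Lemma 3 to the input marginals of $\rho$ and $\hat\rho$. By part 1, $R(\phi,g)=\mathbb ER(f)$ and $R_S(\phi,g)=\mathbb ER_S(f)$. Average the inequality of Lemma 2 over $(a,b,p,f)$. Both $\Psi_j$ and the square root are concave, so parts 2 and 3 give the bound. The extra term, at most $2/N$, is absorbed in the constant. ∎

For example, suppose $d_2<\infty$ and the trained encoder has $I+I_S\le s$. Taking $k=2^{1+s/\epsilon}$ shows that its gap is at most $\epsilon$, on the event of Theorem 4, once
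$$N\ge C\,\frac{(s+\epsilon)^2}{\epsilon^4}\Big((d_2+1)\,2^{s/\epsilon}\log^4N+\log\frac1\delta\Big).$$

Theorem 4 covers every training algorithm. A suitably chosen algorithm needs only the population information to be small.

**Theorem 5 (Competing with every compressed representation).** *Let $d_j<\infty$ and $k>1$, and put $\xi=\big(k(d_j+1)\log^4N/N\big)^{1/3}$. There is an algorithm $\mathcal A$ such that, for every $\rho$, every $\phi\in\Phi$ and every $g$,*
$$\mathbb ER(\mathcal A(S))\le R(\phi,g)+\frac j2\cdot\frac{I(\phi)}{\log k}+C\xi.$$

*Proof.* We may assume $\xi<1$. Put $m=k\log^2N/\xi$, and call $(a,b)$ *small* if $(a+1)(b+1)\le m$.

For each set $U$ of at most $N+1$ inputs, form a set of experts from all small pairs. If $j=1$, use the restrictions of $\mathcal P_{a,b}$ to $U$, with $*$ replaced by $1/2$. If $j=2$, use the sets $\mathcal F_U$. By Lemma 1 there are at most $Q=m^2\,2^{md_j\log^2(N+2)}$ experts.

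On any sequence of $N+1$ labelled points of $U$, exponential weights under the absolute loss has regret at most $\sqrt{(N+1)\ln Q/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The regret per round is therefore at most $C\xi$.

We use the standard transductive online-to-batch conversion. Given a test input $x$, insert it into $S$ at a uniformly random position, and let $U$ be the resulting set of inputs. Run exponential weights up to that position, and output 1 with the probability it predicts. This does not use the test label. The extended sequence is i.i.d., so the expected risk equals the expected average online loss.

Fix $p\in\mathcal P_{a,b}$ with $(a,b)$ small, and an extension $f$. For each $U$, some expert has loss at most $\mathbb 1\{f(x)\ne y\}+\frac j2\mathbb 1\{p(x)=*\}$ at every labelled point $(x,y)$ with $x\in U$. Hence
$$\mathbb ER(\mathcal A(S))\le R(f)+\tfrac j2\,\rho(p=*)+C\xi.$$
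Average over the random tuple of Lemma 3, with $\mu_1=\mu_2$ the input marginal of $\rho$. By Markov's inequality, $(a,b)$ fails to be small with probability at most $84\xi$. On that event, bound the left side by one. ∎

### Remark 1: Why the Truncation Is Asymmetric

The product $ab$ in Lemma 1 cannot be avoided. Let $\mathcal X=\mathbb N^2$, and allow an encoder to send each point to the name of its row or the name of its column. A set witnessing $d_2$ must fit in one cell, so it lies in one row or one column. Four such points cannot be split into two pairs, and so $d_2\le3$. Yet $\mathcal P_{a,b}$ shatters an $a\times b$ grid.

Keeping the $k$ most probable cells regardless of their labels would therefore cost about $k^2$ samples, and would double the exponent. The random threshold in Lemma 3 reduces this cost to about $k$.

## 5. Tightness of the Bounds

In this section, $\Phi$ is deterministic or Gibbs, and $h,\hat h>0$ are fixed.

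Each construction below uses a finitely supported $\rho$ and a hardening whose entropies are strictly below the budgets. This is enough for a Gibbs family as well. Keep the finitely many scores $s_t$ that win on the support. The encoders $\phi_\gamma(t|x)\propto s_t(x)^\gamma$ belong to $\Phi$ and converge to the hardening on the support as $\gamma\to\infty$. Their risks and informations converge too.

Put
$$L=\log N,\qquad M=2N\lceil L\rceil^2,\qquad \tau_h=\frac h{L+4\log L}.$$

**Lemma 6 (Entropy of a heavy tail).** *For large $N$, a distribution on at most $M+1$ symbols has entropy less than $h$ if one symbol has probability at least $1-(1+1/L)\tau_h$.*

*Proof.* If the other symbols have total mass $\sigma$, the entropy is at most $H_b(\sigma)+\sigma\log M\le\sigma\log(eM/\sigma)$. The last expression increases with $\sigma\le1$. At $\sigma=(1+1/L)\tau_h$, it equals $\tau_h(L+3\log L+O(1))<h$. ∎

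The first lower bound uses the heavy-tailed distribution found in Han et al. (2015) and Hafez-Kolahi et al. (2019).

**Lemma 7.** *If $K=\infty$, then*
$$\mathrm{Gap}_N(h,\hat h)\ge\tau_{\min(h,\hat h)}-O(L^{-2}),\qquad \mathrm{Exc}_N(h)\ge\tau_h/2-O(L^{-2}).$$

*Proof.* Choose $x_0,\dots,x_M$ in distinct cells of one hardening. Give $x_0$ mass $1-\tau$ and each of the other points, the tail, mass $\tau/M$. The unseen tail points always have total mass at least $\tau(1-N/M)$.

For the gap, take $\tau=\tau_{\min(h,\hat h)}$ and let all labels be 0. By Chebyshev's inequality, the empirical tail mass is at most $(1+1/L)\tau$ with probability $1-O(L^3/N)$. Both budgets then hold by Lemma 6. The decoder that predicts 1 exactly on the cells of unseen tail points has $R_S=0$ and $R\ge\tau(1-N/M)$.

For the excess risk, take $\tau=\tau_h$ and label the points by independent fair bits. Some decoder has zero risk, while any algorithm errs with probability $1/2$ on an unseen point. ∎

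If $d_1=\infty$, the encoder can also choose which points form the tail. This freedom causes the squaring.

**Lemma 8.** *If $d_1=\infty$, then*
$$\mathrm{Gap}_N(h,\hat h)\ge\tau_h+\tau_{\hat h}-O(L^{-2}),\qquad \mathrm{Exc}_N(h)\ge\tau_h-O(L^{-2}).$$
*Moreover, $\mathrm{Gap}_N(h,\infty)=\mathrm{Gap}_N(\infty,\hat h)=1$ for every $N$.*

*Proof.* Let the input be uniform on a set $U$ of $M$ points shattered by cells. For each $E\subsetneq U$, some hardening has a cell with trace $U\setminus E$. Decoding that cell as 0 and all others as 1 computes $\mathbb 1_E$ on $U$. By Lemma 6, the population budget holds if $\rho(E)\le(1+1/L)\tau_h$, and the training budget holds if $\hat\rho(E)\le\tau_{\hat h}$.

*Gap.* Label half of $U$ by 0 and half by 1. The expected number of sample positions that share their input with another position is at most $N^2/M$. By the Markov and Chebyshev inequalities, with probability $1-O(L^{-2})$ there are at most $N/8$ such positions and $|\hat\rho(Y=1)-\frac12|\le L^{-2}$. On this event, for large $N$, at least $N/4$ inputs of label 1 occur exactly once.

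Let $E_1$ consist of $\lfloor\tau_{\hat h}N\rfloor$ of these inputs. Let $E_0$ consist of $\lfloor\tau_hM\rfloor$ unseen inputs of label 0. For $E=E_0\cup E_1$ and large $N$,
$$\hat\rho(E)\le\tau_{\hat h},\qquad\rho(E)\le\tau_h+\tau_{\hat h}N/M\le(1+1/L)\tau_h.$$
So both budgets hold. The classifier $\mathbb 1_E$ has
$$R=\frac12+\frac{|E_0|-|E_1|}M,\qquad R_S=\hat\rho(Y=1)-\frac{|E_1|}N,$$
and their difference is at least $\tau_h+\tau_{\hat h}-O(L^{-2})$.

*Excess risk.* Put each point of $U$ in $E$ independently with probability $\tau_h\le1/2$, and use the labels $\mathbb 1_E$. Given $S$, an unseen label is still Bernoulli$(\tau_h)$. Every algorithm therefore has average risk at least $\tau_h(1-N/M)$. By Chebyshev's inequality, the population budget fails with probability at most $L^2/(\tau_hM)=O(L/N)$. For all other $E$, a representation within the budget has zero risk. Removing the exceptional sets proves the bound.

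*One budget.* Fix $N$ and let $|U|\to\infty$. First let all labels be 1, and let $E$ be the set of training inputs. Then $R_S=0$ and $R\to1$. Also $I\to0$, since at most $N+1$ cells meet $U$ and one has mass tending to one. Next let all labels be 0, and let $E$ be the set of unseen inputs. Then $R_S=0$, $R\to1$ and $I_S=0$. ∎

**Lemma 9.** *If $d_2=\infty$, then for every $N$ we have $\mathrm{Gap}_N(h,\hat h)=1$ and $\mathrm{Exc}_N(h)\ge c(h)$, where $c(h)\in(0,\frac12]$ solves $H_b(c(h))=\min(h,1)$.*

*Proof.* Let the input be uniform on a set $U$ witnessing $d_2$, and let $|U|\to\infty$.

Let all labels be 0. Split $U$ into seen and unseen inputs, and decode the unseen cell as 1. Then $I_S=R_S=0$, $I\to0$ and $R\to1$.

For the excess risk, fix $0<\tau<c(h)$ and use independent Bernoulli$(\tau)$ labels. With probability tending to one, the partition by labels has entropy less than $h$, and it can be decoded without error. Every algorithm has average risk at least $\tau(1-N/|U|)$. Let $|U|\to\infty$ and then $\tau\uparrow c(h)$. ∎

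**Theorem 10 (Classification of encoder families).** *Let $\Phi$ be a deterministic or Gibbs family, and fix $h,\hat h>0$. Then $\mathrm{Gap}_N(h,\hat h)$, $\mathrm{Exc}_N(h)$ and the least $N$ with $\mathrm{Exc}_N(h)\le\epsilon$ are given by Table 1. There, $\sim$ means that the ratio is $1+O(\log\log N/\log N)$ as $N\to\infty$, and $\approx$ means that the logarithms differ by $O(\log(1/\epsilon))$ as $\epsilon\to0$. The implied constants may depend on $\Phi,h,\hat h$.*

*Proof.* Since $d_2\le d_1$, exactly one of the four conditions holds.

In type I, the unions of at most $K$ cells form a class of finite VC dimension. By part 1 of Lemma 3, every encoder and decoder together give a mixture of members of this class. The VC theorem bounds the gap by $O(N^{-1/2})$, and empirical risk minimization gives the same bound for the excess risk.

In types II and III, apply Theorems 4 and 5 with $k=N/L^{10}$ and $\delta=1/N$, taking $j=1$ and $j=2$ respectively. Then $\log k=L-10\log L$, and the remainders are $O(L^{-2})$. Lemmas 7 and 8 give the matching lower bounds. Since $\mathrm{Exc}_N$ is nonincreasing in $N$, inversion gives
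$$\log N=\frac{jh}{2\epsilon}+O\Big(\log\frac1\epsilon\Big).$$

Type IV is Lemma 9. ∎

## 6. Generalization for Common Feature Extractors

### 6.1 Illustrative Examples

Let $\mathcal X=\mathbb Q^D$ with $D\ge2$. None of the families below has a limit on model size.

**Example 6.1 (Type II).** A single deterministic encoder with infinitely many cells has $d_1=1$, so it is of type II. The leaves of axis-parallel decision trees are boxes, so these trees have $d_1\le2D$ and $K=\infty$. Learning such a tree costs nothing in the exponent.

**Example 6.2 (Type III).** Consider the following families:

- nearest-codeword vector quantizers, with ties broken by index;
- softmax layers with affine logits, which form the Gibbs family generated by the functions $\|x-c\|^2$;
- activation patterns of ReLU networks, which record for every unit, including the output, whether its preactivation is positive.

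In each case, the cells of a hardening are traces of disjoint intersections of halfspaces. For a network, this holds because each preactivation is affine once the patterns of earlier layers are fixed. By Radon's theorem, any $D+2$ points have a split whose convex hulls meet. Hence $d_2\le D+1$.

To see that $d_1=\infty$, take any finite set $U$ of rational unit vectors. Choose $\kappa\in(0,1)$ such that distinct members have inner product below $1-\kappa$. On $U$, the affine function
$$z_u(x)=\langle u,x\rangle-1+\kappa$$
is positive at $u$ and negative elsewhere. For $E\subsetneq U$, each of the following has a cell with trace $U\setminus E$:

- the quantizer with codewords $0$ and $2(1-\kappa)u$, $u\in E$;
- a hardening of the softmax with logits $0$ and $z_u$, $u\in E$, with the score constants perturbed slightly to remove ties;
- the network with hidden preactivations $z_u$, $u\in E$, and output $\sum_{u\in E}\max(z_u,0)$.

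All three families are therefore of type III.

A network's predicted label is part of its activation pattern. So if the pattern has entropy at most $h$ on the population and at most $\hat h$ on the training set, then with high probability the network's own gap is at most $(1+o(1))(h+\hat h)/\log N$. This holds for every width, depth and choice of weights. The constant is attained with one hidden layer, since the network above computes the classifier $\mathbb 1_E$ of Lemma 8.

**Example 6.3 (Type IV).** Keep only the predicted label of the same networks. This one-bit representation realizes every split of $U$, so $d_2=\infty$. Its entropy is no larger than that of the full pattern, but it gives no guarantee.

### 6.2 Relation to Existing Bounds

The IB bounds of Shamir et al. (2010) and Vera et al. (2018) allow arbitrary encoders, but depend on alphabet sizes and on the smallest input probability. The bound of Kawaguchi et al. (2023) includes the mutual information between the encoder and the sample, introduced to exclude the one-bit memorizer. Theorem 10 identifies exactly the deterministic and Gibbs families for which no such term is needed. The $N^{-1/2}$ rates in these works are consistent with Table 1, since their constants depend on the problem and our rates are uniform over distributions.

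A sum of training and test information terms already arises in Sefidgaran et al. (2023) when their prior is a product. As they note, the resulting bound need not vanish with $N$. Theorem 4 supplies a vanishing coefficient under the necessary condition $d_2<\infty$.

Lugosi and Nobel (1996) control data-dependent partitions through their number of cells and their growth function. Our type II bound is in that spirit. Its constants agree with those of Han et al. (2015) for estimating one entropy-limited distribution in total variation. Type III lies outside both approaches, because even single cells shatter arbitrarily large sets. To our knowledge, the type III bounds and the absence of further types are new.

## 7. Discussion

For deterministic and Gibbs families, the example of Hafez-Kolahi et al. is the only way in which learning the encoder can destroy an information bound. Once it is excluded, the sample complexity is at worst squared. Unlabeled data do not remove this cost, because the excess-risk lower bound in Lemma 8 uses one known input distribution. In type III, an IB objective evaluated only on the training set certifies nothing by itself. The information must also be small on new inputs.

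The upper bounds hold for all stochastic families, but the classification needs a restriction such as ours. To see this, take disjoint finite blocks $U_1,U_2,\dots$. For each $i$ and each subset of $U_i$, include the encoder that outputs 1 with probability $1/i$ on that subset, and outputs 0 otherwise. Then $\mathrm{Gap}_N(1,1)\to0$, since for any tolerance all but finitely many encoders are that close to constant. However, the gap is at least $1/(2i)$ whenever $N\le|U_i|/2$, so it can decay arbitrarily slowly.

The rates are logarithmic, and we do not claim that they explain the accuracy of networks at practical sample sizes. The algorithm of Theorem 5 is not efficient in general. Appendix A extends the gap bound to any finite label set. The optimal excess-risk constants for more than two labels are not determined here.

## Appendix A. More Labels and Conditional Information

**Corollary 11.** *Suppose there are $r$ labels and $d_j<\infty$. With probability at least $1-\delta$, for all $\phi\in\Phi$, all measurable losses $\ell(t,y)\in[0,1]$ and all $k>1$, the population and training means of $\ell(T,Y)$ differ by at most*
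$$\frac{\Psi_j\big(I(X;T|Y),I_S(X;T|Y)\big)}{\log k}+C\sqrt{\frac{r\big(k(d_j+1)\log^4N+\log(r/\delta)\big)}N}.$$

*Proof.* With all labels equal to 0, Theorem 4 bounds the total variation distance between the population and training laws of $T$.

Condition on the training labels. The $N_y$ inputs with label $y$ are i.i.d. from $\rho(\cdot|y)$. Apply the total variation bound to each observed class with failure probability $\delta/(2r)$, and call the distance $V_y$. Replace $\log^4N_y$ by $\log^4N$ in the bound. It then holds trivially for $N_y<3$ as well.

Let $\pi,\hat\pi$ be the population and training laws of $Y$. Coupling the labels first and then the representations bounds the difference of means by
$$\|\pi-\hat\pi\|_{\rm TV}+\sum_{y:N_y>0}\min(\pi_y,\hat\pi_y)V_y.$$
The first term has mean at most $\sqrt{r/N}$. By McDiarmid's inequality, it is at most $C\sqrt{(r+\log(1/\delta))/N}$ with probability $1-\delta/2$.

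In the sum, each weight is at most both $\pi_y$ and $\hat\pi_y$. The information terms therefore add up to at most the first term of the claim. The remainders are bounded using $\sum_{y:N_y>0}\hat\pi_y/\sqrt{N_y}\le\sqrt{r/N}$. ∎

## References

- Alon, N., Hanneke, S., Holzman, R., Moran, S. (2021). A theory of PAC learnability of partial concept classes. *FOCS*. arXiv:2107.08444.
- Alon, N., Smorodinsky, S. (2025). Extended VC-dimension, and Radon and Tverberg type theorems for unions of convex sets. arXiv:2506.17777.
- Cesa-Bianchi, N., Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Füredi, Z., Sali, A. (2012). Optimal multivalued shattering. *SIAM Journal on Discrete Mathematics* 26.
- Hafez-Kolahi, H., Kasaei, S., Soleymani-Baghshah, M. (2019). Do compressed representations generalize better? arXiv:1909.09706.
- Han, Y., Jiao, J., Weissman, T. (2015). Minimax estimation of discrete distributions under $\ell_1$ loss. *IEEE Transactions on Information Theory* 61. arXiv:1411.1467.
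- Kawaguchi, K., Deng, Z., Ji, X., Huang, J. (2023). How does information bottleneck help deep learning? *ICML*. arXiv:2305.18887.
- Li, C. T., El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory* 64. arXiv:1701.02827.
- Lugosi, G., Nobel, A. (1996). Consistency of data-driven histogram methods for density estimation and classification. *Annals of Statistics* 24.
- Natarajan, B. K. (1989). On learning sets and functions. *Machine Learning* 4.
- Sefidgaran, M., Zaidi, A., Krasnowski, P. (2023). Minimum description length and generalization guarantees for representation learning. *NeurIPS*. arXiv:2402.03254.
- Shamir, O., Sabato, S., Tishby, N. (2010). Learning and generalization with the information bottleneck. *Theoretical Computer Science* 411.
- Tishby, N., Pereira, F., Bialek, W. (1999). The information bottleneck method. *Allerton Conference*.
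- Vera, M., Piantanida, P., Rey Vega, L. (2018). The role of the information bottleneck in representation learning. *ISIT*.
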